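# Integrated Depths Characterise Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data depth summarises a distribution by a score of centrality, and underlies many nonparametric methods for anomaly detection, classification and testing. The integrated dual depth (IDD) and the integrated rank-weighted (IRW) depth scale to high-dimensional and functional data because they average a univariate depth over random projections. It has not been known whether they determine the distribution, a property that the halfspace depth lacks. We answer this question with no assumptions on moments, atoms or support. We show that: (i) on any separable Banach space, both depths determine the distribution exactly when the random projections do, and the affine-invariant IRW depth determines it on $\mathbb R^d$; (ii) for the IDD, the depths of the data points, or only their ranks, are enough; and (iii) for the IRW depth, the data points are enough when directions come from a Gaussian process with a bounded characteristic kernel, but not in general when directions are linear. As a consequence, we obtain depth-rank two-sample tests that are consistent against every alternative.

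## 1. Introduction

A depth function assigns to each point $x$ a number $D_P(x)$ that measures how central $x$ is for a distribution $P$. It gives multivariate and functional data an ordering, and with it analogues of medians, quantiles and ranks. The best-known example is the halfspace depth (Tukey, 1975), which minimises a univariate depth over all projections. Replacing the minimum by an average gives the *integrated dual depth* (Cuevas and Fraiman, 2009) and the *integrated rank-weighted depth* (Ramsay et al., 2019). These can be approximated in any dimension by sampling directions and sorting. They have been used for anomaly detection (Clémençon et al., 2023), out-of-distribution detection (Colombo et al., 2022) and differentially private estimation (Ramsay et al., 2022).

A method that sees distributions only through their depths cannot separate two distributions with the same depth. The *characterisation problem* asks whether such pairs exist. For the halfspace depth it was long conjectured that they do not, until Nagy (2021) constructed one. To our knowledge, the problem has remained open for integrated depths. They are nonlinear in $P$, and they merge all directions into a single number, so the Cramér–Wold theorem does not apply directly.

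Our first contribution is to settle this problem. Theorem 1 shows that, for any law of linear directions on a separable Banach space, each depth determines almost every projected distribution. Averaging therefore loses nothing. Theorem 2 covers the affine-invariant IRW depth, whose directions depend on the unknown distribution.

Secondly, we consider a stronger property that is closer to practice, where depths are evaluated only at data points and are often reduced to ranks. Theorem 3 shows that $P\mapsto D_P$ is a monotone operator for both depths. For the IDD it is strictly monotone, and so ranks at the data determine the distribution (Theorem 4). For the IRW depth, this fails with linear directions (Theorem 5) and holds with sufficiently rich Gaussian process directions (Theorem 6).

Finally, Theorem 7 turns these results into a two-sample test with a finite-sample power guarantee that does not involve the dimension.

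## 2. Background

Let $\mathcal X$ be a measurable space, and let $P,Q$ be probability measures on it. We write $f\#P$ for the law of $f(X)$ when $X\sim P$. For a finite signed measure $\sigma$ on $\mathbb R$, we set
$$\sigma^{\le}(t)=\sigma((-\infty,t]),\qquad \sigma^{\ge}(t)=\sigma([t,\infty)),\qquad \sigma\{t\}=\sigma(\{t\}).$$
The Kolmogorov distance is $\kappa(\mu,\mu')=\sup_t|\mu^\le(t)-\mu'^{\le}(t)|$.

### 2.1 Depths

**Univariate depths.** The simplicial and halfspace depths of $t$ with respect to a law $\mu$ on $\mathbb R$ are
$$s(t;\mu)=\mu^\le(t)\,\mu^\ge(t),\qquad h(t;\mu)=\min\{\mu^\le(t),\mu^\ge(t)\}.$$
Some authors define the first as $\mu^\le(1-\mu^\le)$, which is the same for atomless $\mu$. We use closed half-lines on both sides, since that variant already confuses $p\delta_0+(1-p)\delta_1$ with $(1-p)\delta_0+p\delta_1$.

**Integrated depths.** A *random direction* is a random function $u:\mathcal X\to\mathbb R$ that is jointly measurable in the outcome and in $x$. Write $P_u=u\#P$. The IDD and the IRW depth are, respectively,
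$$D^{\mathrm S}_P(x)=\mathbb E_u\, s(u(x);P_u),\qquad D^{\mathrm H}_P(x)=\mathbb E_u\, h(u(x);P_u).$$
We drop the superscript in statements that apply to both. Each takes values in $[0,1]$ and is unchanged when $u$ is multiplied by a non-zero random scalar. The standard choice on $\mathbb R^d$ is *uniform directions*, where $u$ is the inner product with a uniformly random unit vector.

We call the directions *determining* if, for all $P$ and $Q$, almost sure equality of $P_u$ and $Q_u$ implies $P=Q$. This is clearly necessary for either depth to characterise distributions.

**Depth at the data.** The depth-depth plot of $P$ and $Q$ shows $(D_P(x),D_Q(x))$ for points $x$ drawn from the two distributions. It is used to compare samples (Liu et al., 1999) and to build classifiers (Li et al., 2012). Rank methods (Liu and Singh, 1993) keep only
$$R_P(x)=P\{y: D_P(y)\le D_P(x)\}.$$

### 2.2 The Characterisation Problem

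**Halfspace depth.** The halfspace depth determines empirical measures (Struyf and Rousseeuw, 1999) and distributions with smooth depth contours (Kong and Zuo, 2010), but not all distributions (Nagy, 2021); see Nagy et al. (2019) for a survey. Tests built on it therefore rely on characterisation within restricted classes (Guha Niyogi and Dhar, 2026).

**Other depths.** The zonoid depth determines distributions on $\mathbb R^d$ with a finite mean (Koshevoy and Mosler, 1997). For functional data, Wynne and Nagy (2021) obtained the characterisation property for the so-called $h$-depth by identifying it with a kernel mean embedding. That argument uses linearity in $P$, which integrated depths do not have.

## 3. Characterisation by Integrated Depths

We first suppose that the depth is known on the whole space, and then that it is known only at the data. All proofs are in Appendix A.

### 3.1 Depth on the Whole Space

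**Assumption 1.** $\mathcal X$ is a separable real Banach space with its Borel $\sigma$-algebra, and $u$ is a random continuous linear functional.

No condition is placed on the law of $u$. It may be discrete, singular or asymmetric.

**Theorem 1 (Integrated Depths Determine the Projections).** *Under Assumption 1, for either depth and all $P,Q$,*
$$D_P=D_Q\ \text{ on }\mathcal X\quad\Longleftrightarrow\quad P_u=Q_u\ \text{ almost surely}.$$
*In particular, $P\mapsto D_P$ is injective if and only if the directions are determining. When $\mathcal X=\mathbb R^d$, it suffices that the depths agree both Lebesgue-a.e. and $(P+Q)$-a.e.*

Uniform directions on $\mathbb R^d$ and non-degenerate centred Gaussian directions on a separable Hilbert space are determining (see Proposition 1). In these standard settings, both depths therefore characterise every Borel probability measure.

The theorem also identifies what is retained by directions that are not determining. For example, let $u$ evaluate a curve in $C[0,1]$ at a uniformly random time. Up to normalisation and the treatment of ties, the two depths are then those of López-Pintado and Romo (2009) and Fraiman and Muniz (2001). They determine exactly the one-time marginals.

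**Affine invariance.** Clémençon et al. (2023) make the IRW depth affine-invariant by taking $u=\langle\Sigma_P^{-1/2}\xi,\cdot\rangle$, where $\xi$ is uniform on the sphere and $\Sigma_P$ is the covariance matrix of $P$. We denote the result by $D^{\mathrm{AI}}_P$. Theorem 1 does not cover it, because $P$ and $Q$ now use different directions.

**Theorem 2 (Affine-Invariant Depth).** *Let $\Sigma_P,\Sigma_Q$ be any positive definite matrices, and suppose the support of $P$ has at least three points. If $D^{\mathrm{AI}}_P=D^{\mathrm{AI}}_Q$ on $\mathbb R^d$, then $P=Q$.*

For $d\ge2$, the support condition holds whenever the covariance is non-singular. Since the matrices are arbitrary, the theorem also applies to robust scatter matrices that require no moments.

### 3.2 Depth at the Data

From here on, $\mathcal X$ and $u$ are arbitrary unless stated otherwise. Our main tool is the *depth gap*
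$$\Gamma(P,Q)=\int (D_P-D_Q)\,\mathrm d(P-Q)=\big(\mathbb E_PD_P-\mathbb E_QD_P\big)+\big(\mathbb E_QD_Q-\mathbb E_PD_Q\big).$$
Either bracket can be negative. For instance, a distribution concentrated at the centre of $P$ is deeper in $P$ than $P$ itself. We show that the sum is never negative.

For laws $\mu,\mu'$ on $\mathbb R$ and $\lambda\in[0,1]$, put
$$\sigma=\mu-\mu',\qquad m=\tfrac12(\mu+\mu'),\qquad \mu_\lambda=\mu'+\lambda\sigma,\qquad L_\lambda=\{t:\mu_\lambda^\le(t)\le\mu_\lambda^\ge(t)\}.$$
The set $L_\lambda$ is a half-line ending at a median of $\mu_\lambda$. Define
$$e^{\mathrm S}(\mu,\mu')=\frac12\int\big[\sigma^\le(z)^2+\sigma^\ge(z)^2\big]\,m(\mathrm dz)+\frac12\sum_t\sigma\{t\}^2\,(1+m\{t\}),\tag{1}$$
$$e^{\mathrm H}(\mu,\mu')=\int_0^1\sigma(L_\lambda)^2\,\mathrm d\lambda+\frac12\sum_t\sigma\{t\}^2.\tag{2}$$

**Theorem 3 (Monotonicity).** *For either depth, any directions and all $P,Q$,*
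$$\Gamma(P,Q)=\mathbb E_u\,e(P_u,Q_u)\ge0.$$
*For the IDD, moreover,*
$$\frac13\,\mathbb E_u\,\kappa(P_u,Q_u)^3\ \le\ \Gamma^{\mathrm S}(P,Q)\ \le\ \int|D^{\mathrm S}_P-D^{\mathrm S}_Q|\,\mathrm d(P+Q).\tag{3}$$
*On the real line, the first inequality in (3) is attained for every value of $\kappa\in[0,1]$.*

Inequality (3) is a dimension-free stability estimate: if the depth-depth plot is close to the diagonal, then most projections of $P$ and $Q$ are close. We call a depth *strictly monotone* if $\Gamma(P,Q)>0$ whenever $P\ne Q$. By (3), the IDD is strictly monotone for all determining directions.

**Theorem 4 (Characterisation from the Data).** *For a strictly monotone depth, and in particular for the IDD with determining directions, each of the following implies $P=Q$:*

1. *$D_P=D_Q$ holds $(P+Q)$-a.e.;*
2. *$D_P\#P=D_P\#Q$ and $D_Q\#P=D_Q\#Q$;*
3. *$R_P=R_Q$ holds $(P+Q)$-a.e.*

Part 2 reduces equality of two distributions on an arbitrary space to two comparisons on the real line. One comparison would not be enough. With uniform directions, a rotation-invariant $P$ satisfies $D_P\#P=D_P\#Q$ for every $Q$ with the same radial law.

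**Connection 1 (Cramér–von Mises).** For atomless laws, (1) is the Cramér–von Mises distance, and the corresponding univariate identity goes back to Lehmann (1951). Kim et al. (2020) averaged this distance over uniform directions in $\mathbb R^d$ and expressed it through mean angles. Once those mean angles are read as mean depths, their formula is the atomless Euclidean case of our identity for $\Gamma^{\mathrm S}$. That case of the characterisation by the IDD is therefore implicit in their work. We know of no earlier counterpart of (2).

The IRW depth behaves differently, because (2) inspects only atoms and medians. Its gap vanishes, for example, between any two centred non-degenerate Gaussians under uniform directions. This is why Theorem 1 needs a separate argument, and the next result shows that the difference is real.

**Theorem 5 (Linear IRW Depth Needs Points Outside the Data).** *Take uniform directions on $\mathbb R^d$, with $d\ge2$.*

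1. *Let $P$ be any atomless law on the unit sphere that is invariant under $x\mapsto-x$. Then $D^{\mathrm H}_P=1/4$ on the sphere, and its rank function $R_P$ is the indicator of the closed unit ball. Hence all three implications in Theorem 4 fail.*
2. *If $P$ and $Q$ have compact supports inside an open ball, and $D^{\mathrm H}_P=D^{\mathrm H}_Q$ on that ball, then $P=Q$.*

Part 1 has a classical analogue for angular depths of directional data (Liu and Singh, 1992).

## 4. Gaussian Directions

We now consider directions drawn from a Gaussian process. These extend integrated depths to spaces with no linear structure.

**Assumption 2.** $\mathcal X$ is a standard Borel space, $\psi=(\psi_j)_{j\ge1}:\mathcal X\to\ell^2$ is measurable, and $u(x)=\sum_j\xi_j\psi_j(x)$ for independent standard Gaussians $\xi_j$.

For each $x$ the series converges almost surely, and we set it to zero where it does not. The covariance of $u$ is the kernel $k(x,y)=\langle\psi(x),\psi(y)\rangle$. Every measurable kernel with a separable reproducing kernel Hilbert space (RKHS) has this form.

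The kernel is *separating* if $\psi$ is injective. A bounded kernel is *characteristic* if $P\mapsto\int\psi\,\mathrm dP$ is injective, as are the Gaussian, Laplace and Matérn kernels on $\mathbb R^d$ (Sriperumbudur et al., 2010).

**Proposition 1 (Gaussian Directions Are Determining).** *Under Assumption 2, if $k$ is separating then the directions are determining.*

This is a variant of known results. Cuesta-Albertos et al. (2007) studied Gaussian projections in Hilbert spaces, and Naslidnyk et al. (2025) proved a Cramér–Wold theorem for RKHS directions with a continuous separating kernel. Our short proof uses characteristic functionals, as the latter does.

Taking $\psi(x)=x$ gives uniform directions on $\mathbb R^d$, up to scale. The Karhunen–Loève expansion gives any non-degenerate centred Gaussian direction on a separable Hilbert space. On a separable Banach space one may take $\psi_j=2^{-j}f_j$, for unit-norm functionals $f_j$ that separate points.

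**Theorem 6 (Kernel Depths).** *Under Assumption 2:*

1. *the IDD is strictly monotone if and only if $k$ is separating;*
2. *the IRW depth is strictly monotone if $k$ is bounded and characteristic.*

*Under these respective conditions, all conclusions of Theorem 4 hold.*

In part 2, "characteristic" cannot be weakened to "separating". The linear kernel on the unit sphere is bounded and separating, yet by Theorem 5 infinitely many distributions on the sphere have the same constant IRW depth.

## 5. Two-Sample Testing

Part 2 of Theorem 4 suggests comparing depth ranks with each sample in turn as the reference. Gnettner et al. (2024) use this symmetrisation with rank sums. We use Kolmogorov–Smirnov statistics, which detect any change in the law of the depth.

Take independent samples of size $2n$ from each of $P$ and $Q$, and $l$ independent directions. From the first half of each sample, form the empirical depths $\widehat D_P$ and $\widehat D_Q$, averaging over the $l$ directions. Let $K_P$ be the Kolmogorov distance between the empirical laws of $\widehat D_P$ on the two second halves, and define $K_Q$ likewise. The test rejects $P=Q$ when
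$$\max\{K_P,K_Q\}>\sqrt{2\log(8/\alpha)/n}.$$
Once the projections are evaluated, this costs $\mathcal O(ln\log n)$ operations.

**Theorem 7 (Finite-Sample Level and Power).** *Let $\alpha,\beta\in(0,1)$ and $\Lambda=\log(16/\min\{\alpha,\beta\})$. For either depth, the test has level at most $\alpha$. It rejects with probability at least $1-\beta$ whenever*
$$\Gamma(P,Q)\ge13\sqrt{\Lambda/n}+3\sqrt{\Lambda/l}.$$
*For a strictly monotone depth, it is therefore consistent against every $P\ne Q$ as $n,l\to\infty$.*

## 6. Discussion and Future Work

Averaging a univariate depth over directions preserves the distribution, whereas minimising it need not. The two integrated depths differ in where this information can be read. The IDD holds it in the ranks of the data points. The linear IRW depth may hold it only away from the data, a defect that a characteristic kernel removes.

Two questions remain. The distributions in part 1 of Theorem 5 are singular, and Theorem 1 excludes equal depths at the data when a density is positive everywhere. We do not know whether the linear IRW depth at the data determines distributions whose densities vanish on part of the space. It would also be useful to have a quantitative form of part 2 of Theorem 6, comparable to (3).

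---

# Supplementary Material

Appendix A.1 contains three lemmas. The remaining subsections prove the results in the order in which they were stated.

## A. Proofs of the Theoretical Results

We use the Lusin–Souslin theorem twice (Kechris, 1995, Section 15.A). It states that an injective Borel map between standard Borel spaces sends Borel sets to Borel sets. Consequently, a finite complex measure is zero if its pushforward under such a map is zero.

### A.1 Auxiliary Lemmas

**Lemma 1.** *For all laws $\mu,\mu'$ on $\mathbb R$,*
$$\int[s(t;\mu)-s(t;\mu')]\,\sigma(\mathrm dt)=e^{\mathrm S}(\mu,\mu'),\qquad\int[h(t;\mu)-h(t;\mu')]\,\sigma(\mathrm dt)=e^{\mathrm H}(\mu,\mu').$$
*Consequently, $\Gamma(P,Q)=\mathbb E_u\,e(P_u,Q_u)$ for both depths.*

*Proof.* Let $L$ be a lower half-line, open or closed. The integral of $\sigma^\le$ over $L$ is the $\sigma\otimes\sigma$ measure of $\{(t',t)\in L^2:t'\le t\}$. By symmetry of $\sigma\otimes\sigma$,
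$$\int_L\sigma^\le\,\mathrm d\sigma=\frac12\sigma(L)^2+\frac12\sum_{t\in L}\sigma\{t\}^2.\tag{4}$$
The same formula holds for upper half-lines, with $\sigma^\ge$ in place of $\sigma^\le$.

**Simplicial depth.** Expanding the products gives
$$s(t;\mu)-s(t;\mu')=\sigma^\le(t)\,m^\ge(t)+\sigma^\ge(t)\,m^\le(t).$$
By Fubini's theorem, the integral of this against $\sigma$ is
$$\int\Big[\int_{(-\infty,z]}\sigma^\le\,\mathrm d\sigma+\int_{[z,\infty)}\sigma^\ge\,\mathrm d\sigma\Big]m(\mathrm dz).$$
By (4), the bracket equals $\frac12\big[\sigma^\le(z)^2+\sigma^\ge(z)^2+\sum_t\sigma\{t\}^2+\sigma\{z\}^2\big]$. Integrating over $z$ gives (1).

**Halfspace depth.** Fix $t$. The map $\lambda\mapsto h(t;\mu_\lambda)$ is the minimum of two affine functions, with slopes $\sigma^\le(t)$ and $\sigma^\ge(t)$. These functions are either identical or equal for at most one $\lambda$. Hence
$$h(t;\mu)-h(t;\mu')=\int_0^1\big[\mathbf 1_{L_\lambda}(t)\,\sigma^\le(t)+\mathbf 1_{L_\lambda^c}(t)\,\sigma^\ge(t)\big]\mathrm d\lambda.$$
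The function $\mu_\lambda^\le-\mu_\lambda^\ge$ is non-decreasing from $-1$ to $1$, so $L_\lambda$ is a lower half-line. Integrate against $\sigma$ and apply (4) to $L_\lambda$ and to its complement. Since $\sigma(L_\lambda^c)=-\sigma(L_\lambda)$, we obtain (2).

The formula for $\Gamma$ follows from Fubini's theorem and the change of variables $t=u(x)$. ∎

**Lemma 2.** *For all laws $\mu,\mu'$ on $\mathbb R$, we have $e^{\mathrm S}(\mu,\mu')\ge\kappa(\mu,\mu')^3/3$.*

*Proof.* Let $\rho=\mathrm d\sigma/\mathrm dm$, so that $|\rho|\le2$, and let $T$ be the quantile function of $m$. Define $\zeta(a)=\int_0^a\rho(T(b))\,\mathrm db$ on $[0,1]$. This function is 2-Lipschitz and vanishes at $0$ and $1$. It satisfies
$$\zeta(m^\le(z))=\sigma^\le(z),\qquad\zeta(m^\le(z-))=-\sigma^\ge(z).$$

If $z=T(a)$ is not an atom of $m$, then $m^\le(z)=a$, and so $\zeta(a)^2=\sigma^\le(z)^2=\sigma^\ge(z)^2$. If $z$ is an atom, then $\zeta$ is affine on the interval $T^{-1}(z)$, which has length $m\{z\}$. By convexity, the mean of $\zeta^2$ over this interval is at most $\frac12[\sigma^\le(z)^2+\sigma^\ge(z)^2]$. Together these give $\int_0^1\zeta^2\le e^{\mathrm S}(\mu,\mu')$.

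Write $\kappa=\kappa(\mu,\mu')$. There is a point where $|\zeta|\ge\kappa$, and by the Lipschitz bound it lies at distance at least $\kappa/2$ from both endpoints. Therefore
$$\int_0^1\zeta^2\ge2\int_0^{\kappa/2}(\kappa-2b)^2\,\mathrm db=\frac{\kappa^3}3.\qquad∎$$

The third lemma separates an average of ridge functions into its components. Statements of this kind for uniform directions in $\mathbb R^d$ are classical for the dual Radon transform (Hertle, 1984), and are used in the study of infinitely wide networks (Ongie et al., 2020). We need a version for arbitrary directions, in infinite dimensions, and without integrability of the ridge functions.

Let $\mathcal X$ be a separable Banach space, and let $(x_j)$ be dense in its unit ball. Let $U$ be the set of unit-norm functionals $u$ whose first non-zero value $u(x_j)$ is positive. Every non-zero functional can be written uniquely as $\theta u$, with $u\in U$ and $\theta\ne0$. We identify $u$ with the sequence $(u(x_j))_j$. The dual unit ball is then compact in $\mathbb R^{\mathbb N}$ and $\|u\|=\sup_j|u(x_j)|$, so $U$ is a Borel set.

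**Lemma 3.** *Let $\nu$ be a finite measure on $U$, and let $g:U\times\mathbb R\to\mathbb R$ be bounded and measurable. Suppose that for each $u$ we have $g(u,t)=\tau_u^\le(t)$ for Lebesgue-a.e. $t$, where the $\tau_u$ are signed measures of total variation at most $C$. If*
$$f(x):=\int g(u,u(x))\,\nu(\mathrm du)=0\quad\text{for all }x\in\mathcal X,$$
*then $\tau_u=0$ for $\nu$-a.e. $u$. When $\mathcal X=\mathbb R^d$, it suffices that $f=0$ Lebesgue-a.e.*

*Proof.* **Smoothing.** Let $Z=\sum_j2^{-j}\gamma_jx_j$, with independent standard Gaussians $\gamma_j$. The series converges absolutely almost surely. For each $u\in U$, the variable $u(Z)$ is a centred Gaussian with some standard deviation $v_u>0$. By hypothesis,
$$\mathbb Ef(x+Z)-\mathbb Ef(x+2Z)=0\quad\text{for all }x.$$
In $\mathbb R^d$ this needs only $f=0$ a.e., because $Z$ has a density.

Let $\Phi$ be the standard normal distribution function, and set $J_v(t)=\Phi(t/v)-\Phi(t/(2v))$. By Fubini's theorem, the last display reads
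$$\int(\tau_u*J_{v_u})(u(x))\,\nu(\mathrm du)=0\quad\text{for all }x.\tag{5}$$

**Fourier representation.** The function $J_v$ is bounded, continuous and integrable. Its Fourier transform satisfies
$$\widehat J_v(\theta)=\frac{e^{-v^2\theta^2/2}-e^{-2v^2\theta^2}}{i\theta},\qquad\int|\widehat J_v(\theta)|\,\mathrm d\theta=2\log2,$$
by Frullani's integral. The last quantity does not depend on $v$.

Put $a(u,\theta)=\widehat\tau_u(\theta)\widehat J_{v_u}(\theta)/(2\pi)$. This is jointly measurable, since $2\pi a$ is the Fourier transform in $t$ of the jointly measurable function
$$(\tau_u*J_{v_u})(t)=\mathbb E\big[g(u,t+u(Z))-g(u,t+2u(Z))\big].$$
As $|\widehat\tau_u|\le C$, the function $a$ is integrable for $\nu\otimes\mathrm d\theta$. Fourier inversion in (5) gives
$$\iint e^{i\theta u(x)}\,a(u,\theta)\,\mathrm d\theta\,\nu(\mathrm du)=0\quad\text{for all }x.\tag{6}$$

**Uniqueness.** Push the complex measure $a\,\mathrm d\theta\,\mathrm d\nu$ forward to $\mathbb R^{\mathbb N}$ by $(u,\theta)\mapsto(\theta u(x_j))_j$. Taking $x$ in (6) to be a finite linear combination of the $x_j$ shows that every finite-dimensional marginal of the pushforward has zero Fourier transform. So the pushforward is zero.

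The map is Borel and injective on $U\times(\mathbb R\setminus\{0\})$, and hence $a=0$ almost everywhere. Since $\widehat J_v(\theta)\ne0$ for $\theta\ne0$ and $\widehat\tau_u$ is continuous, we conclude that $\tau_u=0$ for $\nu$-a.e. $u$. ∎

### A.2 Proof of Theorem 1

Equal projections clearly give equal depths. Conversely, suppose that the depths agree. Then $\Gamma(P,Q)=0$, for which agreement $(P+Q)$-a.e. is enough. For the IDD, Lemmas 1 and 2 now give $P_u=Q_u$ almost surely.

Consider the IRW depth. On the event $u=0$ the projections agree and contribute nothing to $D_P-D_Q$. On its complement, rescale $u$ to lie in $U$, and let $\nu$ be the resulting sub-probability law.

**Recovering the univariate depths.** Write $F_u=P_u^\le$, $G_u=Q_u^\le$ and $\varphi(a)=\min\{a,1-a\}$. We have $h(t;P_u)=\varphi(F_u(t))$ outside a countable set of $t$. The function $\varphi\circ F_u$ is right-continuous, vanishes at $-\infty$, and has total variation at most 1. It is therefore the distribution function of a signed measure of total variation at most 1. The same holds for $Q$.

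Lemma 3 applies to $g(u,t)=h(t;P_u)-h(t;Q_u)$. For $\nu$-a.e. $u$, it gives
$$\varphi(F_u(t))=\varphi(G_u(t))\quad\text{for all }t.\tag{7}$$
In $\mathbb R^d$, this step needs only that the depths agree Lebesgue-a.e.

**Recovering the projections.** Since $\Gamma^{\mathrm H}(P,Q)=0$, Lemma 1 and (2) show that $P_u-Q_u$ has no atoms for $\nu$-a.e. $u$. Fix $u$ with this property and with (7). Then $\Delta=F_u-G_u$ is continuous and vanishes at $\pm\infty$.

Suppose the open set $\{\Delta\neq0\}$ has a component $I$. By (7), $F_u+G_u=1$ on $I$. Both functions are non-decreasing, so both are constant on $I$, and $\Delta$ is a non-zero constant there. But $\Delta$ tends to zero at each endpoint of $I$, whether finite or infinite. This contradiction shows that $P_u=Q_u$. ∎

### A.3 Proof of Theorem 2

The unit vector in the direction of $\Sigma_P^{-1/2}\xi$ has density
$$w_P(u)=(\det\Sigma_P)^{1/2}\,(u^\top\Sigma_Pu)^{-d/2}$$
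with respect to the uniform law on the sphere. This density is even, positive and bounded. Set $c=w_P/w_Q$. If $c$ is constant, then $c=1$, the two laws of directions coincide, and Theorem 1 and Proposition 1 give $P=Q$.

Suppose that $c$ is not constant, so that $d\ge2$. Each level set of $c$ is then contained in the zero set of a non-zero quadratic form, and is null. Apply Lemma 3 with $\nu$ the image of the uniform law in $U$, and with
$$g(u,t)=w_P(u)\,h(t;P_u)-w_Q(u)\,h(t;Q_u).$$
For a.e. $u$, we obtain $c(u)\,\varphi\circ F_u=\varphi\circ G_u$.

Let $t_0=\inf\{t:F_u(t)\ge1/2\}$. The function $\varphi\circ F_u$ equals $F_u$ on $(-\infty,t_0)$ and $1-F_u$ on $[t_0,\infty)$. Its total variation measure therefore equals $P_u$ away from $t_0$. The same reasoning applies to $Q_u$, so for a.e. $u$,
$$c(u)\,P_u=Q_u\quad\text{outside a set of at most two points.}\tag{8}$$

Let $P^{\mathrm c},Q^{\mathrm c}$ be the atomless parts of $P,Q$. For $x\ne y$, we have $u(x)\ne u(y)$ almost surely. Hence almost every $u$ is injective on the atoms of $P+Q$. By Fubini's theorem applied to $P^{\mathrm c}\otimes P^{\mathrm c}$ and $Q^{\mathrm c}\otimes Q^{\mathrm c}$, almost every $u$ also sends $P^{\mathrm c}$ and $Q^{\mathrm c}$ to atomless measures. There are two cases.

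- If $P^{\mathrm c}\ne0$, comparing the atomless parts in (8) gives $c(u)=Q^{\mathrm c}(\mathbb R^d)/P^{\mathrm c}(\mathbb R^d)$.
- Otherwise $P$ has at least three atoms. One of them, say $x$, projects outside the two exceptional points, and (8) gives $c(u)=Q\{x\}/P\{x\}$.

In either case, $c$ takes values in a fixed countable set almost everywhere. This is impossible, because its level sets are null. ∎

### A.4 Proof of Theorem 3

The identity is Lemma 1, and non-negativity is visible from (1) and (2). The first inequality in (3) follows from Lemma 2, and the second from $|P-Q|\le P+Q$.

For the case of equality, take $u(x)=x$ on $\mathbb R$. Let $\mathsf U_j$ be the uniform law on $[j,j+1]$, and set
$$P=\kappa\mathsf U_0+(1-\kappa)\mathsf U_2,\qquad Q=\kappa\mathsf U_1+(1-\kappa)\mathsf U_2.$$
Their Kolmogorov distance is $\kappa$, and (1) equals $2\int_0^1(\kappa t)^2\,\frac\kappa2\,\mathrm dt=\kappa^3/3$. ∎

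### A.5 Proof of Theorem 4

Conditions 1 and 2 each give $\Gamma(P,Q)=0$ directly. Assume condition 3, and write $R=R_P$.

Let $V=D_P(X)$ with $X\sim P$. Let $F$ be its distribution function, and set $q(a)=\inf\{v\ge0:F(v)\ge a\}$ for $a\in[0,1]$. Then $R=F\circ D_P$. We use three standard facts:

- $\Pr[F(V)\le F(v)]=F(v)$ for all $v$;
- $q(F(v))\le v$ for all $v\ge0$;
- $q(F(V))=V$ almost surely.

**The rank has the same law under $P$ and $Q$.** By the first fact, $P\{R_P\le R_P(x)\}=R_P(x)$ for every $x$, and likewise for $Q$. So for $(P+Q)$-a.e. $x$,
$$P\{R\le R(x)\}=R(x)=Q\{R\le R(x)\}.$$
The distribution functions $F_1$ and $F_2$ of $R\#P$ and $R\#Q$ thus agree on a Borel set $A$ that has full measure under both laws. For such a set,
$$F_i(t)=\sup\{F_i(a):a\in A,\ a\le t\},$$
with $\sup\emptyset=0$. Hence $R\#P=R\#Q$.

**The gap is non-positive.** By the second and third facts,
$$\mathbb E_QD_P\ge\mathbb E_Q\,q(R)=\mathbb E_P\,q(R)=\mathbb E_PD_P.$$
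Exchanging $P$ and $Q$ gives $\mathbb E_PD_Q\ge\mathbb E_QD_Q$. So $\Gamma(P,Q)\le0$, and strict monotonicity forces $P=Q$. ∎

### A.6 Proof of Theorem 5

**Part 1.** We may take $u$ to be the inner product with a standard Gaussian vector. Let $x=rv$, with $r>0$ and $\|v\|=1$. Since $P_u$ is symmetric and $u(x)\ne0$ almost surely,
$$h(u(x);P_u)=\tfrac12\,P\{y:|u(y)|\ge|u(x)|\}.$$
Consequently,
$$D^{\mathrm H}_P(rv)=\frac12\int\Pr\big[\,|u(y)|\ge r\,|u(v)|\,\big]\,P(\mathrm dy).$$

As $P$ is atomless, $y\ne\pm v$ for $P$-a.e. $y$. For such a unit vector $y$, the pair $(u(y),u(v))$ is a non-degenerate exchangeable Gaussian pair. The integrand is therefore strictly decreasing in $r$, and equals $1/2$ at $r=1$. Also $D_P^{\mathrm H}(0)\ge1/2$. Thus the depth exceeds $1/4$ inside the sphere, equals $1/4$ on it, and is below $1/4$ outside. This gives the stated rank function.

**Part 2.** After a translation, the ball is centred at the origin and has radius $r_1$, and both supports lie within some radius $r_0<r_1$. For unit vectors $u$, let $g(u,t)=h(t;P_u)-h(t;Q_u)$, which vanishes for $|t|>r_0$. Let $f=D_P^{\mathrm H}-D_Q^{\mathrm H}$.

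For each spherical harmonic $Y$, the Funk–Hecke formula provides a polynomial $p$ such that, for every bounded measurable $\phi$ and unit vector $u$,
$$\int\phi(\langle u,v\rangle)\,Y(v)\,\mathrm dv=Y(u)\int_{-1}^1\phi(a)\,p(a)\,(1-a^2)^{(d-3)/2}\,\mathrm da.$$
Here $\mathrm dv$ is the uniform law on the sphere. For $r>r_0$, this gives
$$\int f(rv)\,Y(v)\,\mathrm dv=\frac1r\int Y(u)\int_{-r_0}^{r_0}g(u,t)\,p(t/r)\,(1-t^2/r^2)^{(d-3)/2}\,\mathrm dt\,\mathrm du.$$

The right-hand side is real-analytic in $r\in(r_0,\infty)$ and vanishes on $(r_0,r_1)$, so it vanishes for all $r>r_0$. By completeness of the spherical harmonics, $f=0$ Lebesgue-a.e. outside the ball. It also vanishes on the ball, which contains both supports. The last sentence of Theorem 1, together with Proposition 1, gives $P=Q$. ∎

### A.7 Proof of Proposition 1

Suppose $P_u=Q_u$ almost surely. Then $\int e^{iu}\,\mathrm d(P-Q)=0$ almost surely. Taking the conditional expectation given $(\xi_1,\dots,\xi_n)=t$ yields
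$$\int\exp\Big(i\sum_{j\le n}t_j\psi_j-\frac12\sum_{j>n}\psi_j^2\Big)\,\mathrm d(P-Q)=0$$
for a.e. $t\in\mathbb R^n$, and by continuity for all $t\in\mathbb R^n$.

Fix a finitely supported sequence $t$ and let $n\to\infty$. Dominated convergence gives $\int e^{i\langle t,\psi\rangle}\,\mathrm d(P-Q)=0$. So $\psi\#P$ and $\psi\#Q$ have the same finite-dimensional marginals, and are equal. Since $\psi$ is injective and Borel, $P=Q$. ∎

### A.8 Proof of Theorem 6

**Part 1.** If $k$ is separating, combine Proposition 1 with (3). If $\psi(x)=\psi(y)$ for some $x\ne y$, then $\Gamma(\delta_x,\delta_y)=0$.

**Part 2.** Let $P\ne Q$, and set $\sigma=P-Q$ and $M=(P+Q)/2$. A characteristic kernel is separating, so $u(y)\ne u(x)$ almost surely whenever $y\ne x$. By Fubini's theorem, for each $x$ we have $(u\#\sigma)\{u(x)\}=\sigma\{x\}$ almost surely. If $\sigma\{x\}\ne0$ for some $x$, then (2) gives $\Gamma^{\mathrm H}\ge\sigma\{x\}^2/2>0$. We may therefore assume that $\sigma$ has no atoms.

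**A target ordering.** Let $\mathcal X=\mathcal X_+\cup\mathcal X_-$ be a Hahn decomposition for $\sigma$. The countably many atoms of $M$ form a $|\sigma|$-null set, and the rest of $\mathcal X$ can be split into finitely many sets of $M$-measure at most $1/8$. Hence there are $A\subset\mathcal X_+$ and $B\subset\mathcal X_-$ with
$$M(A),\,M(B)\le\tfrac18,\qquad b:=\min\{\sigma(A),-\sigma(B)\}\in(0,\tfrac14].$$
Let $f$ take the values $1,2,3,4$ on $A$, $\mathcal X_+\setminus A$, $\mathcal X_-\setminus B$ and $B$, respectively. Set $\eta=b/10$ and $\varepsilon=\sqrt\eta/6$.

**The ordering is approximated with positive probability.** The functions $1,\psi_1,\psi_2,\dots$ span a dense subspace of $L^2(M)$, as in Fukumizu et al. (2009). Indeed, suppose a non-zero $g\in L^2(M)$ were orthogonal to all of them. The normalised positive and negative parts of $g\,\mathrm dM$ would then be distinct probability measures with the same mean of $\psi$.

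Since $k$ is bounded, $\sum_j\|\psi_j\|^2_{L^2(M)}<\infty$. We can therefore choose $n$ and $t_0,\dots,t_n$ such that
$$\Big\|t_0+\sum_{j=1}^nt_j\psi_j-f\Big\|_{L^2(M)}\le\varepsilon,\qquad\sum_{j>n}\|\psi_j\|_{L^2(M)}^2\le\frac{\varepsilon^2}2.$$
Consider the events
$$\Big\|\sum_{j=1}^n(\xi_j-t_j)\psi_j\Big\|_{L^2(M)}\le\varepsilon\qquad\text{and}\qquad\Big\|\sum_{j>n}\xi_j\psi_j\Big\|_{L^2(M)}\le\varepsilon.$$
They are independent. The first has positive probability, and the second has probability at least $1/2$ by Markov's inequality. On their intersection, the set $N=\{|u+t_0-f|\ge1/2\}$ satisfies $M(N)\le36\varepsilon^2=\eta$, and so $|\sigma|(N)\le2\eta$.

Fix such a $u$. For $x,y\notin N$, the inequality $f(x)<f(y)$ implies $u(x)<u(y)$.

**Every median cut separates $P$ from $Q$.** Fix $\lambda\in[0,1]$ and let $P_\lambda=Q+\lambda\sigma$, so that $P_\lambda\le2M$. Let $S=u^{-1}(L_\lambda)$, where $L_\lambda$ is defined from $(P_u,Q_u)$. For $x\in A\setminus N$,
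$$P_\lambda\{u\le u(x)\}\le P_\lambda(A\cup N)\le2\big(\tfrac18+\eta\big)<\tfrac12,$$
and hence $x\in S$. In the same way, $B\setminus N\subset S^c$. There are two cases.

- If $S\setminus N\subset\mathcal X_+$, then $\sigma(S)\ge\sigma(A\setminus N)-|\sigma|(N)\ge b-4\eta$.
- Otherwise $S$ contains a point of $\mathcal X_-\setminus N$. As $L_\lambda$ is a lower half-line, $S$ then contains all of $\mathcal X_+\setminus N$. So $S^c\setminus N\subset\mathcal X_-$, and
$$\sigma(S)=-\sigma(S^c)\ge-\sigma(B\setminus N)-|\sigma|(N)\ge b-4\eta.$$

Thus $\sigma(S)\ge b/2$ for every $\lambda$. By (2), $e^{\mathrm H}(P_u,Q_u)\ge b^2/4$ on an event of positive probability. Since $e^{\mathrm H}$ is always non-negative, $\Gamma^{\mathrm H}(P,Q)>0$. ∎

### A.9 Proof of Theorem 7

Condition on the directions and on the first halves of the samples. Let
$$K_P^*=\kappa(\widehat D_P\#P,\widehat D_P\#Q),\qquad K_Q^*=\kappa(\widehat D_Q\#P,\widehat D_Q\#Q).$$
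An empirical distribution function of $n$ independent points has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ (Massart, 1990). We apply this to the four empirical laws in the test. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\max\{|K_P-K_P^*|,\ |K_Q-K_Q^*|\}\le\sqrt{2\log(8/\delta)/n}.\tag{9}$$

**Level.** If $P=Q$, then $K_P^*=K_Q^*=0$, and (9) with $\delta=\alpha$ gives the claim.

**Power.** Let $\widehat\Gamma=\int(\widehat D_P-\widehat D_Q)\,\mathrm d(P-Q)$. The means of two laws on $[0,1]$ differ by at most their Kolmogorov distance, so $\widehat\Gamma\le K_P^*+K_Q^*$.

Both univariate depths are 1-Lipschitz in each of the two half-line probabilities. The empirical version of each probability has mean absolute error at most $1/(2\sqrt n)$. Hence $|\mathbb E\widehat D_P(x)-D_P(x)|\le n^{-1/2}$ for all $x$, and likewise for $Q$. It follows that
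$$\mathbb E\widehat\Gamma\ge\Gamma(P,Q)-4/\sqrt n.$$

Changing one of the $2n$ points in the first halves changes $\widehat\Gamma$ by at most $4/n$. Changing one direction changes it by at most $4/l$. By McDiarmid's inequality, with probability at least $1-\beta/2$,
$$\widehat\Gamma\ \ge\ \Gamma(P,Q)-\frac4{\sqrt n}-\sqrt{\Big(\frac{16}n+\frac8l\Big)\Lambda}\ \ge\ 6\sqrt{\Lambda/n}.$$
The last step uses the hypothesis on $\Gamma$ and the bound $4\le3\sqrt\Lambda$.

On this event, $\max\{K_P^*,K_Q^*\}\ge3\sqrt{\Lambda/n}$. Combining it with (9) for $\delta=\beta/2$, we find that with probability at least $1-\beta$,
$$\max\{K_P,K_Q\}\ge(3-\sqrt2)\sqrt{\Lambda/n}>\sqrt{2\Lambda/n}\ge\sqrt{2\log(8/\alpha)/n},$$
and the test rejects. ∎
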